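# Siblings Are Mutual Nearest Nodes: A Short Proof for Quartet-Based Discovery of Shallow Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical latent class (HLC) model is a graphical model on a tree in which only the leaves are observed. Chen and Zhang showed that its $k$ shallow latent variables can be identified from $O(kn^2)$ correct quartet submodels, where $n$ is the number of leaves. We give a simpler proof. When the tree is rooted at a leaf, a quartet containing the root compares two integers, and two other leaves are siblings exactly when each is nearest to the other under these comparisons. It therefore suffices to find the maxima of $n-1$ lists. This takes $(n-1)(n-3)$ quartets, whatever the value of $k$. The same observation gives a short correctness proof for the original procedure of Chen and Zhang, once a boundary case in which it fails is repaired.

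## 1 Introduction

In a hierarchical latent class (HLC) model (Zhang 2004), the leaves of a tree represent observed, or *manifest*, variables and the internal nodes represent *latent* variables. The latent variables that have a manifest neighbor are called *shallow*. Since searching through whole models is expensive, Chen and Zhang (2006a) proposed to find the shallow latent variables from submodels on four manifest variables. Their main result is the following.

> If true quartet submodels are available, then the $k$ shallow latent variables of a regular model with $n$ manifest variables can be identified with $O(kn^2)$ submodels and in $O(kn^2)$ time.

Their proof passes through two lemmas and two propositions to a criterion for being siblings. It then analyzes a procedure that searches for a separating quartet for each candidate sibling. The procedure carries a set of excluded nodes from round to round and treats one pass of each round specially.

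We prove the result from one lemma, which says that a quartet is a comparison. Siblings then turn out to be mutual nearest nodes, and the only algorithm needed is the usual scan for the maxima of a list. The complete proof consists of Lemma 1 and Theorems 1 and 2. It uses no outside results, and it removes the factor $k$.

To cover the original statements as well, we deduce the criterion of Chen and Zhang (Corollary 1) and the correctness of their own procedure (Theorem 3). The latter needs a small proviso, because the procedure as printed can merge two clusters by mistake (Section 7).

## 2 Related work

The closest work is Chen and Zhang (2006a), from which we take the problem, the terminology and the idea of keeping two members of a quartet fixed. Their sequel (2006b) deals with erroneous quartets. Choi *et al.* (2011) give a sibling test that uses numerical distances in place of quartets.

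A second line of research reconstructs an entire rooted tree from queries on three leaves (Pearl and Tarsi 1986; Kannan *et al.* 1996). A quartet containing a fixed root leaf is such a query. Brodal *et al.* (2001) achieve $O(nd\log_d n)$ time for trees of degree $d$ by inserting leaves while maintaining a separator tree. Benson *et al.* (2016) give a quadratic algorithm and a matching lower bound. Emamjomeh-Zadeh and Kempe (2018) describe that algorithm as a deterministic version of their own method, which partitions the leaves, recurses and merges. Arvanitakis *et al.* (2026) give quartet query bounds for binary trees. A quadratic bound for our problem thus already follows from the literature, and we do not claim it as new. Our contribution is the direct proof, in which no partial tree is ever built or merged.

The ingredients of the proof are familiar. The length of the path shared by two leaves on their way from a root is the Gromov product, or Farris transform (Dress *et al.* 2007). In network tomography, one repeatedly joins a pair for which this length is largest (Duffield *et al.* 2002; Ni and Tatikonda 2008). Mutual nearest neighbors are a standard device in agglomerative clustering (Murtagh 1983). Afshar *et al.* (2020) apply maximum finding along a root path, using ancestor queries. Here we take the maximum separately for each leaf and keep all ties, which reveals all sibling pairs at once.

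## 3 HLC Models and Problem Statement

A *regular HLC structure* $\mathcal S$ is a finite tree whose internal (latent) nodes have degree at least 3. Write $\mathbf Y$ for its set of leaves (manifest nodes) and $n=|\mathbf Y|$. We assume $n\ge3$, as otherwise there is no latent node.

Manifest nodes with the same neighbor are *siblings*. This relation divides $\mathbf Y$ into *sibling clusters*, one for each of the $k$ shallow latent nodes. Identifying the shallow latent nodes means finding these clusters.

A *quartet* is a set $\mathbf Q=\{X,Y,W,Z\}$ of four manifest nodes. Its *sub-structure* $\mathcal S|_{\mathbf Q}$ is formed by taking the union of the paths between its members and suppressing the nodes of degree 2. The result is either a *fork*, with a single latent node, or one of three *dogbones*. In the dogbone $[XY|WZ]$, a middle edge separates $X,Y$ from $W,Z$.

We are given data $\mathbf D$ from a model with structure $\mathcal S$, together with a quartet model learner `QML`. Our assumption is that of Chen and Zhang.

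**Assumption 1** *$\mathtt{QML}(\mathbf D,\mathbf Q)=\mathcal S|_{\mathbf Q}$ for every quartet $\mathbf Q$.*

In time bounds, a call to `QML` counts as one step.

## 4 Technical Preparations

Root $\mathcal S$ at an arbitrary manifest node $W$. By regularity, every latent node has at least two children. The *root path* of a node is the path from $W$ to it, and a node is *below* each of the other nodes on its root path. For distinct $X,Y\in\mathbf Y\setminus\{W\}$, put

$$s(X,Y)=\text{the number of edges common to the root paths of } X \text{ and } Y.$$

The next lemma shows that `QML` compares these numbers.

**Lemma 1** *For a quartet $\mathbf Q=\{X,Y,W,Z\}$ containing the root $W$,*
$$\mathcal S|_{\mathbf Q}=[XY|WZ]\iff s(X,Y)>s(X,Z).$$

**Proof:** The left side holds if and only if some edge of $\mathcal S$ separates $X,Y$ from $W,Z$. Indeed, forming $\mathcal S|_{\mathbf Q}$ only deletes edges that do not divide $\mathbf Q$ and merges edges that divide it in the same way.

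An edge separates $X,Y$ from $W,Z$ exactly when it is on the root paths of $X$ and $Y$ but not on that of $Z$. The root path of $X$ shares precisely its first $s(X,Y)$ edges with that of $Y$, and its first $s(X,Z)$ edges with that of $Z$. So such an edge exists if and only if $s(X,Y)>s(X,Z)$. □

## 5 Finding Sibling Clusters: The Principle

For a manifest node $X\ne W$, let $\mathbf B(X)$ be the set of all $Z\in\mathbf Y\setminus\{W,X\}$ that maximize $s(X,Z)$. We call these the nodes *nearest* to $X$.

**Theorem 1** *Let $X$ and $Z$ be distinct manifest nodes other than the root $W$.*

1. *$X$ and $Z$ are siblings if and only if $Z\in\mathbf B(X)$ and $X\in\mathbf B(Z)$.*
2. *$X$ and $W$ are siblings if and only if $\mathbf B(X)=\mathbf Y\setminus\{W,X\}$.*

**Proof:** The number $s(X,Z)$ is at most the depth of the parent of $X$, with equality exactly when $Z$ is below that parent. Equality holds for some $Z$, since the parent has a second child. Hence $\mathbf B(X)$ consists of the manifest nodes other than $X$ that are below the parent of $X$.

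The condition in Part 1 therefore says that the parents of $X$ and $Z$ lie on each other's root paths, that is, that they coincide.

The condition in Part 2 says that every manifest node other than $W$ is below the parent of $X$. The neighbor $H$ of $W$ has all of them below it. Any other latent node is in the subtree of one child of $H$, and so misses the leaves in the subtree of another. □

Theorem 1 of Chen and Zhang (2006a) is Part 1 expressed in terms of quartets.

**Corollary 1** *Let $X,W,Z$ be any three distinct manifest nodes. Then $X$ and $Z$ are not siblings if and only if some quartet containing $X,W,Z$ gives a dogbone with $X$ and $Z$ on opposite sides.*

**Proof:** Root at $W$. By Part 1, $X$ and $Z$ are not siblings exactly when some fourth manifest node $Y$ has $s(X,Y)>s(X,Z)$ or $s(Z,Y)>s(Z,X)$. By Lemma 1, these inequalities describe the dogbones $[XY|WZ]$ and $[ZY|WX]$. □

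## 6 Finding Sibling Clusters: The Algorithm

It remains to compute the sets $\mathbf B(X)$. The procedure in Figure 1 goes through the candidates in a fixed order, keeping a current leader $Y$ and the nodes tied with it.

```
Procedure ScanSC(D):
1. Pick a manifest node W.
2. For each manifest node X ≠ W,
3.     List the manifest nodes other than W and X.
4.     Y ← the first node of the list,  B(X) ← {Y}.
5.     For each later node Z of the list,
6.         T ← QML(D, {X,Y,W,Z}).
7.         if T = [XZ|WY],       Y ← Z,  B(X) ← {Z}.
8.         else if T ≠ [XY|WZ],  add Z to B(X).
9. Return the clusters given by the tests of Theorem 1.
```

Figure 1: Finding the sibling clusters with one scan per node.

**Theorem 2** *Under Assumption 1, `ScanSC` returns the sibling clusters of any regular HLC structure. It makes $(n-1)(n-3)$ calls to `QML` and takes $O(n^2)$ time.*

**Proof:** By Lemma 1, Line 7 applies when $s(X,Z)>s(X,Y)$, and Line 8 applies when $s(X,Z)=s(X,Y)$. So at each step the stored set consists of the maximizers among the nodes seen so far, and at the end it is $\mathbf B(X)$. Line 9 is then correct by Theorem 1.

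There are $n-1$ scans of $n-3$ calls each. Once the sets and their sizes are copied into a table, each pair of nodes is tested in constant time. □

This proves the result stated in the introduction.¹

We now turn to `FindSC`, the procedure named in Theorem 2 of Chen and Zhang (2006a). It works in rounds until every manifest node is in a cluster. Each round goes as follows.

- Set $\mathbf N$ to the union of the clusters already found. Pick manifest nodes $X\notin\mathbf N$ and $W\ne X$.
- Take each $Z\notin\{X,W\}$ in turn. If $Z$ is not currently in $\mathbf N$, make a *pass* through the quartets $\{X,Y,W,Z\}$ as $Y$ varies. Whenever `QML` returns a dogbone, add the two nodes opposite $X$ to $\mathbf N$.
- A pass stops early after the answer $[XY|WZ]$. Every pass but the first of the round also stops after $[XW|YZ]$.
- Output $\mathbf Y\setminus\mathbf N$ as the cluster of $X$.

If a round starts with $\mathbf Y\setminus\mathbf N=\{X,W\}$, it makes no pass and outputs $\{X,W\}$, whether or not these nodes are siblings. This case must be excluded. To do so, pick $W$ from $\mathbf N$ whenever exactly two nodes remain.

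**Theorem 3** *Suppose that Assumption 1 holds and no round starts with $\mathbf Y\setminus\mathbf N=\{X,W\}$. Then `FindSC` returns the sibling clusters, using at most $k(n-2)(n-3)$ calls to `QML` and $O(kn^2)$ time.*

**Proof:** Consider a round whose predecessors were correct. Neither $X$ nor any sibling of $X$ is in $\mathbf N$ initially, and by Corollary 1 none is added.

Suppose that a non-sibling $U$ of $X$ is still outside $\mathbf N$ at the end. If $U\ne W$, take the pass with $Z=U$. If $U=W$, take the first pass, which exists by the proviso. In either case an early stop would have put $U$ in $\mathbf N$, so the pass sees every quartet containing $X,W,Z$. By Corollary 1, one of these puts $U$ opposite $X$ and hence into $\mathbf N$, a contradiction.

Thus there are $k$ rounds, each with at most $n-2$ passes of at most $n-3$ calls. □

¹ `ScanSC` also meets the exact bound $k(n-2)(n-3)$. For $k\ge2$ this follows from $n-1\le2(n-2)$. For $k=1$ every answer is a fork and no leader ever changes. The first two scans then ask about the same $n-3$ quartets, so reusing those answers leaves $(n-2)(n-3)$ calls.

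## 7 Two Examples

We first run `ScanSC` on the example of Chen and Zhang. It has three latent nodes in a path, carrying the clusters $\{Y_0,Y_1,Y_2\}$, $\{Y_3\}$ and $\{Y_4,Y_5,Y_6\}$ in that order. With $W=Y_0$, the values of $s$ are as follows. The maxima of each row are in bold.

| | $Y_1$ | $Y_2$ | $Y_3$ | $Y_4$ | $Y_5$ | $Y_6$ |
|---|---|---|---|---|---|---|
| $Y_1$ | | **1** | **1** | **1** | **1** | **1** |
| $Y_2$ | **1** | | **1** | **1** | **1** | **1** |
| $Y_3$ | 1 | 1 | | **2** | **2** | **2** |
| $Y_4$ | 1 | 1 | 2 | | **3** | **3** |
| $Y_5$ | 1 | 1 | 2 | **3** | | **3** |
| $Y_6$ | 1 | 1 | 2 | **3** | **3** | |

The procedure never learns the numbers, but it locates the bold entries with four quartets per row. The rows of $Y_1$ and $Y_2$ are entirely bold, so these nodes are the siblings of $Y_0$. The nodes $Y_4,Y_5,Y_6$ are nearest to one another and form a cluster. They are also nearest to $Y_3$, but $Y_3$ is nearest to none of them, so it forms a cluster by itself.

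The second example shows that the proviso in Theorem 3 cannot be dropped. Take four latent nodes in a path, carrying the clusters $\{A,A'\}$, $\{X\}$, $\{W\}$ and $\{C,C'\}$ in that order. Every latent node has degree 3. Let `FindSC` find the clusters of $A$ and $C$ in its first two rounds and then pick $X$ and $W$, as the printed procedure allows. Every $Z$ is skipped, and the false cluster $\{X,W\}$ is returned.

## 8 Conclusions

After rooting at a manifest node, quartets become comparisons and siblings become mutual nearest nodes. The result of Chen and Zhang then follows by finding maxima, with $O(n^2)$ quartets in place of $O(kn^2)$. Like the original proof, ours assumes that every quartet is learned correctly.
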